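\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\I{\mathcal{I}}
\def\A{\mathcal{A}}
\def\D{\mathcal{D}}
\def\cS{\mathcal{S}}
\def\cM{\mathcal{M}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\eps{\varepsilon}

\begin{document}

\title{Infinite Horizon Multi-Dimensional BSDE with Oblique Reflection and Free Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider infinite horizon systems of obliquely reflected backward stochastic differential equations (RBSDEs) of switching type in a Brownian filtration. The $i$-th generator is Lipschitz in $(Y,Z^i)$, with deterministic coefficients that are respectively integrable and square integrable in time. The switching costs are arbitrary continuous adapted processes: they may be negative, and loops of zero cost are allowed. For square integrable data, we show that a continuous square integrable solution exists if and only if a condition of Mokobodzki type holds. In that case exactly one solution satisfies a joint form of the Skorokhod condition, and we describe all the others. In particular, the solution is unique if and only if the set of times at which some loop is free is almost surely countable. The results cover switching with finitely many randomised actions. For non-negative costs, existence and the uniqueness criterion extend to non-integrable Lipschitz coefficients, in a weighted class and under an explicit condition on the discount rate.
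\end{abstract}

\section{Introduction}

Our subject is the following system of RBSDEs. Given $m\geq2$ and a discount rate $r\geq0$, we look for adapted processes $(Y^i,Z^i,K^i)$, $i\in\I:=\{1,\dots,m\}$, with $K^i$ continuous and non-decreasing, such that for all $t\geq 0$
\begin{equation}\label{rbsde}
\begin{cases}
e^{-rt}Y^i_t=\xi^i+\int_t^{\infty}e^{-rs}f_i(s,Y_s,Z^i_s)\,ds+K^i_\infty-K^i_t-\int_t^{\infty}e^{-rs}Z^i_s\,dB_s,\\[2pt]
Y^i_t\geq O_i(t,Y_t),\\[2pt]
\int_0^{\infty}\{Y^i_s-O_i(s,Y_s)\}\,dK^i_s=0.
\end{cases}
\end{equation}
Here $B$ is a Brownian motion, $Y=(Y^1,\dots,Y^m)$, and the generators $f_i$ are random. The standard obstacles are
\begin{equation}\label{classical}
O_i(t,y)=\max_{j\neq i}\,(y^j-g_{ij}(t)),
\end{equation}
where $g_{ij}(t)$ is the price of passing from mode $i$ to mode $j$. A loop $i_1\to\dots\to i_k\to i_1$ of $k\geq2$ distinct modes is \emph{free} at time $t$ if the costs along it add up to zero. We determine exactly which continuous costs make \eqref{rbsde} well posed, and what the solutions are when uniqueness fails.

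The scalar theory goes back to El Karoui et al.\ \cite{EKPPQ}, and to Hamad\`ene, Lepeltier and Wu \cite{HLW} for an infinite horizon. Normal reflection in a convex set is treated by Gegout-Petit and Pardoux \cite{GP}, and general oblique directions by Chassagneux and Richou \cite{CR}.

The obstacles \eqref{classical} come from optimal switching \cite{HJ,DHP}. In finite horizon, the nonlinear system was solved by Hu and Tang \cite{HT} and by Hamad\`ene and Zhang \cite{HZ}. Chassagneux, Elie and Kharroubi \cite{CEK} allowed a general Lipschitz coupling through $Y$. Hamad\`ene and Morlais \cite{HM} work with non-negative costs under the \emph{no free loop condition}, which says that no loop is ever free. Martyr \cite{Mar} treats signed costs, for rewards independent of $(Y,Z)$, under a hypothesis that compares the costs with a family of martingales. Klimsiak \cite{Kli} and Topolewski \cite{Top} construct c\`adl\`ag solutions for general obstacles and filtrations, when the generator is quasi-monotone and independent of $Z$. B\'en\'ezet, Chassagneux and Richou \cite{BCR} let the outcome of a switch be random, and prove uniqueness for signed costs when the domain of the constraints has non-empty interior. All the uniqueness theorems for these RBSDEs that we know of exclude free loops.

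In infinite horizon, El Asri \cite{El} dealt with generators independent of $(Y,Z)$. Our starting point is the theorem of El Asri and Ourkiya \cite[Theorem 4.1]{EO}. It gives existence and uniqueness for \eqref{rbsde}--\eqref{classical} with $\xi=0$, a Lipschitz coefficient $u\in L^1\cap L^2$, and positive constant costs obeying a strict triangle inequality. Its proof takes $r$ large and ends with a smallness condition on $\int_0^\infty u^2$. El Asri, Fakhouri and Ourkiya \cite{EFO} later considered Markovian systems with a constant Lipschitz coefficient, a large discount rate, quasi-monotone generators, and smooth non-negative costs without free loops.

We impose nothing on the costs except continuity. The main new ingredient is a \emph{joint} Skorokhod condition. For a non-empty set $J\subset\I$, let $dK^J$ be the largest measure lying below all the $dK^i$, $i\in J$. For the obstacles \eqref{classical}, the condition is that, for every $J$,
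\[
dK^J\ \text{ is carried by }\ \{t:\ Y^i_t=Y^j_t-g_{ij}(t)\text{ for some }i\in J,\ j\notin J\}.
\]
Thus a group of components is pushed simultaneously only when it touches a component outside the group. For singletons this is the last line of \eqref{rbsde}. Theorem \ref{main} assumes square integrable data and Lipschitz coefficients in $L^1$ for $y$ and in $L^2$ for $z$. It needs no smallness, no monotonicity and no lower bound on $r$, and it states the following.
\begin{itemize}
\item[-] A solution exists if and only if the constraints and the terminal condition are met by some semimartingale of class $\mathcal H^2$ (after discounting). This is automatic when $\xi=0$ and the costs are non-negative.
\item[-] In that case exactly one solution satisfies the joint condition. It is the limit of the solutions with costs $g_{ij}+\eps$ as $\eps\downarrow0$. All solutions are obtained by adding to the equation continuous pushes carried by the times of free loops.
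\item[-] The solution of \eqref{rbsde} is then unique if and only if these times form an almost surely countable set.
\end{itemize}
This contains the theorem of \cite{EO} (Corollary \ref{source}). To our knowledge, the joint condition, the description of all solutions and the uniqueness criterion are new in finite horizon too (Corollary \ref{finite}). We prove them for randomised switches in the sense of \cite{BCR}, with finitely many actions but with transition probabilities that may be random and time dependent. For non-negative costs, Theorem \ref{weighted} covers constant Lipschitz coefficients and a large discount rate. Throughout, $f_i$ depends on $Z$ only through $Z^i$, as in \cite{EO}.

Several of our tools are borrowed. The increasing iteration is that of \cite{DHP,HZ}, and its limit is identified by Peng's theorem \cite{Peng}. Bounding it by a supersolution follows \cite{Kli}. The existence condition is modelled on Mokobodzki's condition for two barriers (see \cite{CK,Top}), and the fixed point in $Y$ follows \cite{CEK,EO}. The usual proofs of continuity and uniqueness rely on the absence of free loops. We replace them by a perturbation argument in the spirit of Perron's method and by Tanaka's formula for the maximum norm.

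Section 2 contains the assumptions and some preliminary facts. Section 3 treats generators that do not depend on $Y$. Section 4 proves the main theorem and draws its consequences.

\section{Notations and Assumptions}

Let $B$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\F,\P)$, with augmented filtration $(\F_t)_{t\geq0}$ and $\F=\F_\infty$. We write $\E_t$ for the conditional expectation given $\F_t$, $\|\cdot\|_2$ for the norm of $L^2=L^2(\P)$, and $X_\infty$ for the limit of a process $X$. The symbol $|\cdot|$ denotes the \emph{maximum} norm on $\R^m$ and the Euclidean norm on $\R^d$. Inequalities between vectors are componentwise. Finite sets count as countable. We use the following spaces:
\begin{itemize}
\item[-] $\cM^2$: progressively measurable $\R^d$-valued $Z$ with $\E\int_0^\infty|Z_s|^2ds<\infty$;
\item[-] $\cS^2$: adapted c\`adl\`ag real $Y$ with $\E\sup_t|Y_t|^2<\infty$;
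\item[-] $\cS^2_c$: the continuous elements of $\cS^2$ that have a limit at infinity;
\item[-] $\cK^2$ and $\cK^2_c$: the non-decreasing elements of $\cS^2$ and $\cS^2_c$ that vanish at $0$.
\end{itemize}
Put $f^0_t:=\max_i|f_i(t,0,0)|$ and $\D_t:=\{y\in\R^m:\ y^i\geq O_i(t,y)\text{ for all }i\}$. Our assumptions are as follows.
\begin{itemize}
\item[\textbf{[H1]}] (i) Each $f_i(\cdot,y,z)$ is progressively measurable, and
\[
|f_i(t,y,z)-f_i(t,y',z')|\leq u(t)|y-y'|+v(t)|z-z'|
\]
for some deterministic Borel functions $u,v\geq0$.\\
(ii) $\int_0^\infty(u+v^2)\,dt<\infty$, and $\xi^i$ and $\int_0^\infty e^{-rt}f^0_t\,dt$ belong to $L^2$.

\item[\textbf{[H2]}] Each mode $i$ has a finite non-empty set $\A_i$ of actions, these sets being disjoint, and
\[
O_i(t,y)=\max_{\alpha\in\A_i}\Big(\sum_{j}p_{\alpha j}(t)y^j-g_\alpha(t)\Big).
\]
The real processes $g_\alpha$ and $p_{\alpha j}$ are adapted and continuous on $[0,\infty)$, and $\sum_jp_{\alpha j}=1$. There is a fixed set $S_\alpha\subset\I\setminus\{i\}$ such that, at all times, $p_{\alpha j}>0$ for $j\in S_\alpha$ and $p_{\alpha j}=0$ for $j\notin S_\alpha$.

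\item[\textbf{[H3]}] There are processes $H^i=H^i_0+V^i+\int_0^\cdot\beta^i\,dB$ such that $e^{rt}H_t\in\D_t$ for all $t$ and $H_\infty=\xi$. Here $H^i_0\in\R$, $\beta^i\in\cM^2$, and $V^i$ is adapted and c\`adl\`ag, with $V^i_0=0$ and total variation $\mathrm{Var}_\infty(V^i)\in L^2$.
\end{itemize}

\begin{remark}
The obstacles \eqref{classical} correspond to the actions $\alpha=(i,j)$ with $S_\alpha=\{j\}$. Condition [H3] does not involve the generator. If $\xi=0$ and all $g_\alpha\geq0$, it holds with $H=0$.
\end{remark}

The \emph{gap} of an action $\alpha\in\A_i$ is
\[
G_\alpha(t,y):=y^i-\sum_jp_{\alpha j}(t)y^j+g_\alpha(t).
\]
So $y\in\D_t$ if and only if all gaps are non-negative. Adding the same number to all components of $y$ does not change the gaps. In what follows $J$ is always a non-empty subset of $\I$. We say that $\alpha\in\A_i$ \emph{leaves} $J$ if $i\in J$ and $S_\alpha\not\subset J$, and we set
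\[
\gamma_J(t,y):=1\wedge\min\{G_\alpha(t,y):\ \alpha\text{ leaves }J\},\qquad\min\emptyset=+\infty.
\]
In particular $\gamma_{\{i\}}(t,y)=1\wedge(y^i-O_i(t,y))$.

For $K\in[\cK^2]^m$, let $dK^J$ be, path by path, the largest measure below all the $dK^i$, $i\in J$. Its density with respect to $\sum_l dK^l$ is the minimum of their densities. Its distribution function $K^J$ is adapted, because martingale convergence on $(0,t]$ gives
\[
K^J_t=\lim_{n\to\infty}\sum_{k=0}^{2^n-1}\min_{i\in J}\big(K^i_{(k+1)t2^{-n}}-K^i_{kt2^{-n}}\big).
\]

\begin{definition}
A triple $(Y,Z,K)$ is \emph{admissible} if $(e^{-r\cdot}Y^i,e^{-r\cdot}Z^i,K^i)\in\cS^2_c\times\cM^2\times\cK^2_c$ for every $i$. A \emph{solution} is an admissible triple satisfying \eqref{rbsde}. It is \emph{jointly minimal} if
\begin{equation}\label{joint}
\int_0^\infty\gamma_J(t,Y_t)\,dK^J_t=0\qquad\text{for every }J.
\end{equation}
\end{definition}

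In a solution, $Y$ determines $Z$ and $K$, by uniqueness of the semimartingale decomposition.

A \emph{loop} on $J$ is a family $\ell=(\alpha_i)_{i\in J}$ such that $\alpha_i\in\A_i$, $S_{\alpha_i}\subset J$, and the stochastic matrix $(p_{\alpha_ij}(t))_{i,j\in J}$ is irreducible. This property depends only on the sets $S_{\alpha_i}$. The invariant law $\pi(t)$ of the matrix is strictly positive, continuous and adapted. The cost of the loop is $g_\ell:=\sum_{i\in J}\pi_ig_{\alpha_i}$. For the obstacles \eqref{classical}, a loop is a cycle of modes and $g_\ell$ is the average cost along it. Invariance of $\pi$ gives
\begin{equation}\label{loop}
\sum_{i\in J}\pi_i(t)\,G_{\alpha_i}(t,y)=g_\ell(t),\qquad y\in\R^m.
\end{equation}
The \emph{times of free loops} are the random closed sets
\[
\Sigma_i:=\{t\geq0:\ g_\ell(t)=0\text{ for some loop $\ell$ on a set containing }i\},\qquad\Sigma:=\bigcup_i\Sigma_i.
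\]

\begin{lemma}\label{geom}
Fix $(t,\omega)$ and let $y,y'\in\D_t$.
\begin{itemize}
\item[(a)] If $J$ is the set of indices at which $y-y'$ is largest, then $\gamma_J(t,y)>0$.
\item[(b)] If $t\in\Sigma_i$, then $y^i=O_i(t,y)$.
\item[(c)] If $y^i=O_i(t,y)$ and $t\notin\Sigma_i$ for every $i\in J$, then $\gamma_J(t,y)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $x=y-y'$. If $\alpha\in\A_i$ leaves $J$, then $G_\alpha(t,y)=G_\alpha(t,y')+\sum_jp_{\alpha j}(x^i-x^j)>0$.

(b) By \eqref{loop}, all the gaps along a loop of zero cost vanish.

(c) For each $i\in J$ choose $\alpha_i\in\A_i$ with zero gap. If $\gamma_J(t,y)>0$, none of these actions leaves $J$, so they define a stochastic matrix on $J$. This matrix has a closed irreducible class. The class gives a loop, whose cost is zero by \eqref{loop}. Hence $t\in\Sigma_i$ for some $i\in J$, a contradiction.
\end{proof}

\begin{remark}\label{auto}
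Suppose that $Y_t\in\D_t$ for all $t$, and that each $dK^i$ is carried by $\{t:Y^i_t=O_i(t,Y_t)\}\setminus\Sigma_i$. Since $dK^J\leq dK^i$ for $i\in J$, Lemma \ref{geom}(c) shows that \eqref{joint} holds. The same is true on any time interval.
\end{remark}

\begin{remark}\label{rzero}
Replace $Y_t$, $Z_t$, $g_\alpha(t)$ and $f_i(t,y,z)$ by $e^{-rt}Y_t$, $e^{-rt}Z_t$, $e^{-rt}g_\alpha(t)$ and $e^{-rt}f_i(t,e^{rt}y,e^{rt}z)$. This turns \eqref{rbsde} into a system with $r=0$. It preserves $u$, $v$, [H1]--[H3], the sets $\Sigma_i$ and condition \eqref{joint}. \emph{Unless stated otherwise, the proofs are therefore written for $r=0$.}
\end{remark}

We next recall some scalar facts, assuming $\int_0^\infty v^2<\infty$. For a progressively measurable $b$ with $|b|\leq v$, let $\P^b\sim\P$ be the Girsanov measure under which $B^b:=B-\int_0^\cdot b\,ds$ is a Brownian motion. H\"older's inequality gives, for $t\leq s\leq\infty$, $\kappa>1$ and $\F_s$-measurable $\eta\geq0$,
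\begin{equation}\label{holder}
\E^b_t[\eta]\leq\exp\Big(\frac1{2(\kappa-1)}\int_t^sv^2\Big)\,\E_t[\eta^\kappa]^{1/\kappa}.
\end{equation}
Taking $\kappa=3/2$ and using Doob's inequality, we get
\begin{equation}\label{doob}
\big\|\sup_t\E^b_t[\eta]\big\|_2\leq C\|\eta\|_2,
\end{equation}
with $C$ depending only on $\int_0^\infty v^2$. By \eqref{holder} and the Burkholder--Davis--Gundy inequality, $\int Z\,dB^b$ is a uniformly integrable $\P^b$-martingale for every $Z\in\cM^2$.

A \emph{driver} is a progressively measurable real function $\varphi(t,z)$ that is $v(t)$-Lipschitz in $z$ and satisfies $\int_0^\infty|\varphi(t,0)|dt\in L^2$. A \emph{$\varphi$-supersolution} is a process $Y\in\cS^2$ with a limit $Y_\infty$ such that, for some $(Z,K)\in\cM^2\times\cK^2$,
\begin{equation}\label{scalar}
Y_t=Y_\infty+\int_t^\infty\varphi(s,Z_s)\,ds+K_\infty-K_t-\int_t^\infty Z_s\,dB_s,\qquad t\geq0.
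\end{equation}

\begin{lemma}\label{facts}
Let $\varphi$ be a driver and $\eta\in L^2$.
\begin{itemize}
\item[(a)] Equation \eqref{scalar} has a solution with $K=0$ and $Y_\infty=\eta$. It lies below every $\varphi$-supersolution $\tilde Y$ with $\tilde Y_\infty\geq\eta$.
\item[(b)] Let $L\in\cS^2_c$ with $L_\infty\leq\eta$. There is a continuous $\varphi$-supersolution $Y\geq L$ with $Y_\infty=\eta$ which lies below every $\varphi$-supersolution $\tilde Y\geq L$ with $\tilde Y_\infty\geq\eta$.
\item[(c)] Let continuous $\varphi$-supersolutions $Y^n$ with $Y^n_\infty=\eta$ increase to $Y$. If $Y\leq W$ for some $W\in\cS^2$ with $W_\infty=\eta$, then $Y$ is a $\varphi$-supersolution and $Y_\infty=\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Adding $\int_0^\cdot\varphi(s,0)ds$ to the processes, we may assume $\varphi(\cdot,0)=0$. Let $\theta(t)=\int_0^t(v^2(s)+e^{-s})ds$ and $T=\theta(\infty)<\infty$. Then $\hat B_{\theta(t)}:=\int_0^t\sqrt{\theta'}\,dB$ defines a Brownian motion on $[0,T]$ that generates the time-changed filtration. With $\hat Z_{\theta(t)}=Z_t/\sqrt{\theta'(t)}$, the driver becomes $\varphi(t,\sqrt{\theta'(t)}z)/\theta'(t)$, which is $1$-Lipschitz in $z$.

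Existence in (a) is now the theorem of Pardoux and Peng \cite{PP}. In (b) we take the solution of the reflected BSDE \cite[Theorem 5.2]{EKPPQ}, for which $K$ is continuous and $\int(Y-L)dK=0$. For (c) we use \cite[Theorem 2.4]{Peng}: on $[0,T]$, an increasing limit of continuous supersolutions whose supremum norm is in $L^2$ is a c\`adl\`ag supersolution. There is no jump at $T$, because $Y^1\leq Y\leq W$.

It remains to prove the comparisons. Fix $t$, and let $\tau=\infty$ in (a) and $\tau=\inf\{s\geq t:Y_s=L_s\}$ in (b). Then $K_\tau=K_t$ and $Y_\tau\leq\tilde Y_\tau$. Writing $\varphi(\cdot,Z)-\varphi(\cdot,\tilde Z)=b\cdot(Z-\tilde Z)$ with $|b|\leq v$, we obtain $Y_t-\tilde Y_t\leq\E^b_t[Y_\tau-\tilde Y_\tau]\leq0$.
\end{proof}

We begin with the system whose generators are drivers $\varphi_1,\dots,\varphi_m$:
\begin{equation}\label{key}
\begin{cases}
Y^i_t=\xi^i+\int_t^\infty\varphi_i(s,Z^i_s)\,ds+K^i_\infty-K^i_t-\int_t^\infty Z^i_s\,dB_s,\\[2pt]
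Y_t\in\D_t,\\[2pt]
\int_0^\infty\gamma_J(s,Y_s)\,dK^J_s=0\quad\text{for every }J.
\end{cases}
\end{equation}
A \emph{supersolution of \eqref{key}} is a process $\tilde Y$ such that each $\tilde Y^i$ is a $\varphi_i$-supersolution, $\tilde Y_\infty=\xi$, and $\tilde Y_t\in\D_t$ for all $t$. Supersolutions may jump.

\section{Existence and Uniqueness of a Solution for RBSDE \eqref{key}}

\subsection{Existence}

\begin{proposition}\label{exist}
Let $\varphi_1,\dots,\varphi_m$ be drivers, and assume [H2] and [H3] with $r=0$. Then \eqref{key} has a solution $(Y,Z,K)\in[\cS^2_c\times\cM^2\times\cK^2_c]^m$ in which $Y$ is the smallest supersolution.
\end{proposition}

\begin{proof}
We proceed in four steps.

\medskip\noindent\underline{\textbf{Step 1}}: A supersolution.

Let $R_t=\sum_i\big(\mathrm{Var}_t(V^i)+\int_0^t|\varphi_i(s,\beta^i_s)|ds\big)$, so that $R\in\cK^2$. By Lemma \ref{facts}(a), we can solve
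\[
U_t=R_\infty+\int_t^\infty v|N_s|\,ds-\int_t^\infty N_s\,dB_s.
\]
Put $\bar Y^i=H^i+U-R$. Then $\bar Y$ has the same gaps as $H$, and $\bar Y_\infty=\xi$. Moreover $\bar Y^i$ satisfies \eqref{scalar} for $\varphi_i$, with $\bar Z^i=\beta^i+N$ and
\[
d\bar K^i=dR-dV^i+\big(v|N|-\varphi_i(t,\beta^i+N)\big)dt\geq0.
\]
Thus $\bar Y$ is a supersolution of \eqref{key}.

\medskip\noindent\underline{\textbf{Step 2}}: An increasing sequence and its limit.

Let $Y^{i,0}$ be given by Lemma \ref{facts}(a) for $(\varphi_i,\xi^i)$. Given $Y^n=(Y^{i,n})_{i\in\I}$, let $Y^{i,n+1}$ be given by Lemma \ref{facts}(b) for $(\varphi_i,\xi^i)$ and the obstacle
\begin{equation}\label{iter}
L^{i,n}_t:=Y^{i,n}_t\vee O_i(t,Y^n_t).
\end{equation}
We check by induction that $Y^n$ is well defined and lies below every supersolution $\tilde Y$ of \eqref{key}. This is true for $n=0$. If it is true for $n$, the monotonicity of $O_i$ gives $Y^{i,n}\leq L^{i,n}\leq\tilde Y^i$. The choice $\tilde Y=\bar Y$ shows that $L^{i,n}\in\cS^2_c$ and $L^{i,n}_\infty=\xi^i$. So $Y^{n+1}$ is well defined, and $Y^n\leq Y^{n+1}\leq\tilde Y$.

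Let $Y=\lim_nY^n$. By Lemma \ref{facts}(c), $Y^i$ is a $\varphi_i$-supersolution with terminal value $\xi^i$. Denote the associated pair by $(Z^i,K^i)\in\cM^2\times\cK^2$. Letting $n\to\infty$ in $Y^{i,n+1}_t\geq O_i(t,Y^n_t)$ gives $Y_t\in\D_t$. Hence $Y$ is the smallest supersolution of \eqref{key}.

\medskip\noindent\underline{\textbf{Step 3}}: The joint condition with left limits.

We claim that, for every $J$,
\begin{equation}\label{left}
\int_{(0,\infty)}\gamma_J(t,Y_{t-})\,dK^J_t=0.
\end{equation}
The idea is that otherwise the components in $J$ could be lowered together. Fix rationals $q>0$ and $\eps\in(0,1)$, and define
\[
\rho=\inf\{t\geq q:\ \gamma_J(t,Y_t)<\eps\},\qquad R_t=\eps\wedge\big(K^J_{t\wedge\rho}-K^J_{t\wedge q}\big).
\]
Then $\rho$ is a stopping time, $R\in\cK^2$, $R_q=0$, and $dR\leq dK^i$ for $i\in J$. Solve
\[
U_t=R_\infty-\int_t^\infty v|N_s|\,ds-\int_t^\infty N_s\,dB_s.
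\]
We have $U_t=\E^b_t[R_\infty]$ for $b=-vN/|N|$, with $0/0=0$. The process $M:=(U-R)1_{[q,\infty)}$ therefore takes values in $[0,\eps]$, vanishes outside $[q,\rho)$, and tends to $0$ at infinity.

Set $\tilde Y^i=Y^i-M$ for $i\in J$, and $\tilde Y^i=Y^i$ for $i\notin J$. For $i\in J$, the process $\tilde Y^i$ satisfies \eqref{scalar} with $\tilde Z^i=Z^i-N1_{(q,\infty)}$ and
\[
d\tilde K^i=(dK^i-dR)+M_q\,\delta_q(dt)+1_{(q,\infty)}\big(\varphi_i(t,Z^i)-\varphi_i(t,\tilde Z^i)+v|N|\big)dt,
\]
where $\delta_q$ is the Dirac mass at $q$. All three terms are non-negative. As for the constraints, for any $i\in\I$ and $\alpha\in\A_i$,
\[
G_\alpha(t,\tilde Y_t)=G_\alpha(t,Y_t)-M_t\Big(1_J(i)-\sum_{j\in J}p_{\alpha j}(t)\Big).
\]
If $\alpha$ does not leave $J$, the bracket is non-positive. If $\alpha$ leaves $J$, the bracket is at most $1$, and $G_\alpha(t,Y_t)\geq\eps\geq M_t$ on $[q,\rho)$. In both cases $G_\alpha(t,\tilde Y_t)\geq0$ for all $t$.

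So $\tilde Y$ is a supersolution of \eqref{key}, and Step 2 forces $M_q=\E^b_q[R_\infty]=0$. Hence $R_\infty=0$, that is, $dK^J$ does not charge $(q,\rho]$. Almost surely this holds for all $(q,\eps)$ at once.

Now let $t>0$ satisfy $\gamma_J(t,Y_{t-})>0$. By continuity of the costs and of the weights $p_{\alpha j}$, there is a pair $(q,\eps)$ with $q<t$ and $\gamma_J(s,Y_s)\geq\eps$ on $[q,t)$. For this pair, $t\in(q,\rho]$. This proves \eqref{left}.

\medskip\noindent\underline{\textbf{Step 4}}: Continuity.

Fix a path on which \eqref{left} holds for all $J$, and suppose that $Y$ jumps at some $t>0$. The vector $Y_{t-}-Y_t=K_t-K_{t-}$ is non-negative and non-zero. Let $J$ be the set of indices at which it is largest. Then $dK^J$ has an atom at $t$. Since $Y_{t-}$ and $Y_t$ belong to $\D_t$, Lemma \ref{geom}(a) gives $\gamma_J(t,Y_{t-})>0$. This contradicts \eqref{left}. Hence $Y$ and $K$ are continuous, and \eqref{left} is the last line of \eqref{key}.
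\end{proof}

\subsection{Uniqueness}

The next estimate is stated in the generality needed in Section 4. Taking $u=h=0$ and $T=\infty$, it shows that the solution of \eqref{key} is unique.

\begin{proposition}\label{stab}
Assume [H2], and let $0\leq t_0<T\leq\infty$ with $\int_{t_0}^T(u+v^2)<\infty$. Let $(Y,Z,K)$ be of class $[\cS^2_c\times\cM^2\times\cK^2_c]^m$ on the interval from $t_0$ to $T$, and suppose that on this interval
\[
dY^i=-\phi^i\,dt-dK^i+Z^i\,dB,\qquad Y_t\in\D_t,\qquad\gamma_J(t,Y_t)\,dK^J_t=0\ \text{ for every }J,
\]
where $\phi$ is progressively measurable with integrable paths. Let $(Y',Z',K',\phi')$ have the same properties. Suppose that
\[
|\phi^i-\phi'^i|\leq u|Y-Y'|+v|Z^i-Z'^i|+h,\qquad i\in\I,
\]
where $h\geq0$ is progressively measurable and $\int_{t_0}^Th\,ds\in L^2$. Then there is $b$ with $|b|\leq v1_{[t_0,T]}$ such that, for $t_0\leq t<T$,
\begin{equation}\label{est1}
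|Y_t-Y'_t|\leq\E^b_t\Big[e^{\int_t^Tu}\,|Y_T-Y'_T|+\int_t^Te^{\int_t^su}\,h_s\,ds\Big].
\end{equation}
Consequently, with $C$ depending only on $\int_{t_0}^T(u+v^2)$,
\begin{equation}\label{est2}
\Big\|\sup_{t\leq s\leq T}|Y_s-Y'_s|\Big\|_2\leq C\,\Big\||Y_T-Y'_T|+\int_t^Th_s\,ds\Big\|_2.
\end{equation}
\end{proposition}

\begin{proof}
Put $X=Y-Y'$ and $D=|X|=\max_i|X^i|$. This is a continuous semimartingale, so $dD=dA+N\,dB$ with $A$ continuous and locally of finite variation. We show that the signed measure
\[
\mu:=dA+(uD+v|N|+h)\,dt
\]
is non-negative.

For each $i$, the continuous semimartingale $D-X^i$ is non-negative. By Tanaka's formula \cite[Chapter VI, \S1]{RY}, $\int1_{\{D=X^i\}}d(D-X^i)$ is one half of its local time at $0$, and is thus non-decreasing. Its martingale part must vanish, so $N=Z^i-Z'^i$ almost everywhere on $\{D=X^i\}$. Its finite variation part gives $dA+(\phi^i-\phi'^i)dt+dK^i-dK'^i\geq0$ on that set. Therefore
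\begin{equation}\label{mu}
\mu\geq-dK^i\qquad\text{on }\{t:\ D_t=X^i_t\}.
\end{equation}
Let $E_J$ be the set of times at which $\{i:X^i_t=D_t\}=J$. By \eqref{mu}, the restriction of the negative part $\mu^-$ to $E_J$ lies below $dK^i$ for every $i\in J$, hence below $dK^J$. For $t\in E_J$, the set $J$ is exactly where $Y_t-Y'_t$ is largest. So $\gamma_J(t,Y_t)>0$ by Lemma \ref{geom}(a), and $dK^J$ does not charge $E_J$. It follows that $\mu^-(E_J)=0$.

Taking the union over $J$, we see that $\mu^-$ vanishes on $\{D=\max_iX^i\}$. Exchanging the two triples, it also vanishes on $\{D=\max_i(-X^i)\}$. These two sets cover the interval, so $\mu\geq0$. The same covering shows that $|N|\leq\max_i|Z^i-Z'^i|$ almost everywhere, so $N$ is square integrable.

With $b=vN/|N|$ on the interval, we have $dD=\mu-(uD+h)dt+N\,dB^b$. Multiply by $e^{\int_t^\cdot u}$, integrate from $t$ to $T$ and apply $\E^b_t$. This gives \eqref{est1}, and \eqref{est2} follows from \eqref{doob}.
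\end{proof}

\section{The main result}

Let $\cL$ be the set of $\Lambda\in[\cK^2_c]^m$ such that, almost surely, each $d\Lambda^i$ is carried by $\Sigma_i$.

\begin{theorem}\label{main}
Let $r\geq0$ and assume [H1] and [H2]. Then RBSDE \eqref{rbsde} has a solution if and only if [H3] holds. In that case:
\begin{itemize}
\item[(i)] There is exactly one jointly minimal solution $(Y,Z,K)$.
\item[(ii)] For each $\Lambda\in\cL$ there is exactly one admissible triple $(Y^\Lambda,Z^\Lambda,K^\Lambda)$ such that the first two lines of \eqref{rbsde} hold, $K^\Lambda-\Lambda$ is non-decreasing, and $(Y^\Lambda,K^\Lambda-\Lambda)$ satisfies \eqref{joint}. These triples are precisely the solutions of \eqref{rbsde}.
\item[(iii)] If $\Sigma$ is almost surely countable, the solution of \eqref{rbsde} is unique. Otherwise there are infinitely many solutions.
\item[(iv)] For $\eps>0$, the system with costs $g_\alpha+\eps$ has a unique solution. Its first component $Y^\eps$ satisfies $\|\sup_te^{-rt}|Y^\eps_t-Y_t|\|_2\to0$ as $\eps\downarrow0$.
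\end{itemize}
\end{theorem}

For (iii) we need a fact about random closed sets that is due to Dellacherie \cite{Del}. We include a proof of the form used here.

\begin{lemma}\label{perfect}
The set $\{\omega:\Sigma(\omega)\text{ is uncountable}\}$ is an event. It has probability zero if and only if $\cL=\{0\}$.
\end{lemma}

\begin{proof}
A continuous non-decreasing function does not charge a countable set. So $\cL=\{0\}$ if $\Sigma$ is almost surely countable.

The set $\Sigma_i$ is the zero set of the continuous adapted process $c_i=1\wedge\min_\ell|g_\ell|$, where $\ell$ runs over the loops through $i$. Consider the pairs $(\omega,\nu)$ such that $\nu$ is an atomless probability on $[0,\infty)$ and $\int c_i(t,\omega)\nu(dt)=0$. They form a measurable subset of the product of $\Omega$ with the Polish space of probability measures. Indeed, the integral is measurable in $\omega$ and continuous in $\nu$, and $\nu$ is atomless exactly when $\nu\otimes\nu$ vanishes on the diagonal.

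A closed subset of $[0,\infty)$ carries an atomless probability if and only if it is uncountable. The projection of our set on $\Omega$ is thus $\Omega_i=\{\Sigma_i\text{ is uncountable}\}$. By the measurable projection and section theorems \cite[Chapter III]{DM}, $\Omega_i\in\F$ and there is a measurable selection $\nu_\omega$ on $\Omega_i$. Put $\nu_\omega=0$ outside $\Omega_i$.

Suppose that $\P(\Omega_i)>0$. Let $A$ be the dual predictable projection \cite[Chapter VI]{DM} of the continuous process $t\mapsto\nu_\omega([0,t])$. Then $A$ is continuous, $A_0=0$ and $\E A_\infty=\P(\Omega_i)>0$. Since $c_i$ is predictable, $\E\int c_i\,dA=\E\int c_i\,d\nu=0$. Taking $\Lambda^i=A\wedge1$ and $\Lambda^j=0$ for $j\neq i$ gives a non-zero element of $\cL$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $(Y,Z,K)$ is a solution, then $\int_0^\infty|f_i(s,Y_s,Z^i_s)|ds\in L^2$ by [H1]. So [H3] holds with $H=Y$. From now on we assume [H3].

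\medskip\noindent(i) For $\Gamma\in[\cS^2_c]^m$, the functions $\varphi_i(t,z)=f_i(t,\Gamma_t,z)$ are drivers. Let $\Phi(\Gamma)$ be the first component of the solution of \eqref{key}, which exists and is unique by Section 3. The fixed points of $\Phi$ correspond exactly to the jointly minimal solutions. Apply \eqref{est2} with $T=\infty$ and $h=u|\Gamma-\Gamma'|$, and put $a=\int_0^\infty u$. By the Cauchy--Schwarz inequality,
\[
\E\sup_{s\geq t}|\Phi(\Gamma)_s-\Phi(\Gamma')_s|^2\leq C^2a\int_t^\infty u(s)\,\E|\Gamma_s-\Gamma'_s|^2\,ds.
\]
Iterating this inequality gives
\[
\E\sup_{s\geq0}|\Phi^k(\Gamma)_s-\Phi^k(\Gamma')_s|^2\leq\frac{(Ca)^{2k}}{k!}\,\E\sup_{s\geq0}|\Gamma_s-\Gamma'_s|^2.
\]
So some power of $\Phi$ is a contraction of the Banach space $[\cS^2_c]^m$, and $\Phi$ has exactly one fixed point.

\medskip\noindent(ii) Given $\Lambda\in\cL$, consider the shifted data
\[
\xi+\Lambda_\infty,\qquad f_i(t,y-\Lambda_t,z),\qquad g_\alpha+\sum_jp_{\alpha j}\Lambda^j-\Lambda^i\quad(\alpha\in\A_i).
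\]
Their gaps at $y+\Lambda_t$ are the original gaps at $y$. They satisfy [H1] and [H2], and [H3] with $H+\Lambda$. A triple $(Y^\Lambda,Z^\Lambda,K^\Lambda)$ has the stated properties if and only if $(Y^\Lambda+\Lambda,Z^\Lambda,K^\Lambda-\Lambda)$ is a jointly minimal solution for the shifted data. By (i), there is exactly one such triple.

This triple solves \eqref{rbsde}. Indeed, the last line of \eqref{rbsde} holds for $K^\Lambda-\Lambda$ by \eqref{joint} with $J=\{i\}$, and for $\Lambda$ by Lemma \ref{geom}(b).

Conversely, let $(Y',Z',K')$ be any solution, and put $\Lambda^i=\int_0^\cdot1_{\Sigma_i}dK'^i$. Then $\Lambda\in\cL$ and $K'-\Lambda$ is non-decreasing. By Remark \ref{auto}, $(Y',K'-\Lambda)$ satisfies \eqref{joint}. Hence $(Y',Z',K')=(Y^\Lambda,Z^\Lambda,K^\Lambda)$.

\medskip\noindent(iii) If $\Sigma$ is almost surely countable, then $\cL=\{0\}$ and (ii) gives uniqueness. Otherwise Lemma \ref{perfect} provides $\Lambda\in\cL\setminus\{0\}$. For every $\lambda>0$ we have $\lambda\Lambda\in\cL$ and $K^{\lambda\Lambda}_\infty\geq\lambda\Lambda_\infty$. So $\E|K_\infty|$ is unbounded on the set of solutions, which is therefore infinite.

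\medskip\noindent(iv) After the reduction of Remark \ref{rzero}, each cost is increased by the same continuous function with values in $(0,\eps]$. Condition [H3] persists, with all the gaps of $H$ now positive. By \eqref{loop}, no loop is free. Hence $Y^\eps$ exists, is unique and is jointly minimal.

Take $\varphi_i(t,z)=f_i(t,Y_t,z)$. Let $Y^n$ be the iterates from the proof of Proposition \ref{exist} for the original costs. They increase to $Y$. By Dini's theorem on $[0,\infty]$ and dominated convergence, they converge in $[\cS^2]^m$. Let $X^\eps$ be the solution of \eqref{key} for the same drivers and the increased costs. We claim that
\[
Y^n-n\eps\leq X^\eps\leq Y\qquad\text{for all }n.
\]
The second inequality holds because $Y$ is a supersolution for the increased costs. The first holds for $n=0$ by Lemma \ref{facts}(a). Suppose it holds for $n$. Since $O_i(t,X^\eps_t)\leq X^{\eps,i}_t+\eps$, the obstacle \eqref{iter} lies below the $\varphi_i$-supersolution $X^{\eps,i}+(n+1)\eps$. Lemma \ref{facts}(b) then gives the inequality for $n+1$.

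Letting $\eps\downarrow0$ and then $n\to\infty$, we obtain $X^\eps\to Y$ in $[\cS^2]^m$. Finally, \eqref{est2} applies to $Y^\eps$ and $X^\eps$ with $h=u|X^\eps-Y|$, and shows that $Y^\eps-X^\eps\to0$ in $[\cS^2]^m$.
\end{proof}

\subsection{Two consequences}

In \cite{EO} the processes $Y$ and $Z$ are square integrable without discounting. We recover this too.

\begin{corollary}\label{source}
Assume [H1] and [H2], with $r>0$, $\xi=0$, all $g_\alpha\geq0$ and $\E\int_0^\infty(f^0_t)^2dt<\infty$. Then the jointly minimal solution exists and belongs to $[\cS^2\times\cM^2\times\cK^2_c]^m$. It is the only solution if and only if $\Sigma$ is almost surely countable, and in particular when the costs are positive.
\end{corollary}

\begin{proof}
Only the integrability needs proof. Write $\bar Y=e^{-r\cdot}Y$, $\bar Z=e^{-r\cdot}Z$ and
\[
\delta(t)=\Big\|\int_t^\infty e^{-rs}f^0_s\,ds\Big\|_2,\qquad z(t)^2=\E\int_t^\infty|\bar Z^i_s|^2ds.
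\]
Comparing the discounted solution with the zero triple in \eqref{est2} gives $\|\sup_{s\geq t}|\bar Y_s|\|_2\leq C\delta(t)$. By [H1] and the equation, both $\int_t^\infty e^{-rs}|f_i(s,Y_s,Z^i_s)|ds$ and $K^i_\infty-K^i_t$ have $L^2$ norm at most $C(\delta(t)+z(t))$. It\^o's formula for $(\bar Y^i)^2$ now gives $z^2\leq C\delta(\delta+z)$, so $z\leq C\delta$. Splitting time into unit intervals and using the Cauchy--Schwarz inequality, we obtain
\[
\E\Big[\sup_t|Y_t|^2+\int_0^\infty|Z^i_s|^2ds\Big]\leq C\sum_{n\geq0}e^{2rn}\delta(n)^2\leq\frac Cr\int_0^\infty\sum_{0\leq n\leq s}e^{-r(s-n)}\,\E(f^0_s)^2\,ds<\infty.\qedhere
\]
\end{proof}

By the \emph{system on $[0,T]$} we mean \eqref{rbsde} with $\infty$ replaced by $T$.

\begin{corollary}\label{finite}
Let $T<\infty$ and $r=0$. Assume [H1] and [H2] on $[0,T]$, and let $\xi$ be $\F_T$-measurable with $\xi\in\D_T$. Then Theorem \ref{main} holds for the system on $[0,T]$, with [H3] imposed on $[0,T]$ and without its terminal condition.
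\end{corollary}

\begin{proof}
Necessity of [H3] is proved as before. Conversely, given $H$, redefine $H_t=\xi$ for $t\geq T$. For $t>T$ put $f=0$, $u=v=0$, $p_{\alpha j}(t)=p_{\alpha j}(T)$ and $g_\alpha(t)=g_\alpha(T)+t-T$. The extended data satisfy [H1]--[H3], and by \eqref{loop} no loop is free after $T$.

By Remark \ref{auto}, every solution of the extended system satisfies the joint condition on $[T,\infty)$. Comparing it there with $(\xi,0,0)$ in Proposition \ref{stab} shows that $Y=\xi$ on $[T,\infty)$. Restriction to $[0,T]$ is therefore a bijection between the two sets of solutions, and it preserves \eqref{joint}. The same holds for the costs $g_\alpha+\eps$.
\end{proof}

\subsection{Non-integrable Lipschitz coefficients}

We now drop [H1](ii) and assume only that $u+v^2$ is locally integrable. Put
\[
w(t):=\exp\int_0^t\Big(u(s)+\tfrac12v^2(s)-r\Big)ds.
\]
A \emph{$w$-solution} is a triple that solves, for every $T<\infty$, the system on $[0,T]$ with $\xi=e^{-rT}Y_T$, and satisfies $w(T)\||Y_T|\|_2\to0$ as $T\to\infty$.

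\begin{theorem}\label{weighted}
Assume [H1](i) with $u+v^2$ locally integrable, [H2] with all $g_\alpha\geq0$, and
\begin{equation}\label{disc}
\int_0^\infty w(t)\,\|f^0_t\|_2\,dt<\infty.
\end{equation}
Then exactly one $w$-solution satisfies \eqref{joint}. It is the only $w$-solution if $\Sigma$ is almost surely countable. Otherwise there are infinitely many $w$-solutions.
\end{theorem}

If $u$ and $v$ are constants and $\|f^0_t\|_2\leq Ce^{\lambda t}$, then \eqref{disc} holds for $r>u+\frac12v^2+\lambda$.

\begin{proof}
Remark \ref{rzero} again reduces the statement to $r=0$. We write $\|Y_t\|_2$ for $\||Y_t|\|_2$. In the setting of Proposition \ref{stab} with $T<\infty$, combining \eqref{est1} with \eqref{holder} for $\kappa=2$ gives
\begin{equation}\label{est3}
w(t)\|Y_t-Y'_t\|_2\leq w(T)\|Y_T-Y'_T\|_2+\int_t^Tw(s)\|h_s\|_2\,ds.
\end{equation}
Taking $h=0$ and letting $T\to\infty$ shows that at most one $w$-solution satisfies \eqref{joint}.

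Corollary \ref{finite} applies on each bounded interval, with $H=0$. Let $Y^n$ be the jointly minimal solution on $[0,n]$ with terminal value $0$, and put $\psi(t)=\int_t^\infty w(s)\|f^0_s\|_2ds$. Comparison with the zero triple in \eqref{est3} gives $w(t)\|Y^n_t\|_2\leq\psi(t)$. Hence, for $T\leq n\leq k$,
\[
w(T)\|Y^n_T-Y^k_T\|_2\leq w(n)\|Y^k_n\|_2\leq\psi(n).
\]
So $Y^n_T$ converges in $L^2$ to some $\eta_T\in\D_T$, and $w(T)\|\eta_T\|_2\leq\psi(T)$. By \eqref{est2}, $Y^n$ converges on $[0,T]$ to the jointly minimal solution with terminal value $\eta_T$. These solutions are therefore consistent as $T$ varies. They define a $w$-solution $(Y,Z,K)$ satisfying \eqref{joint}.

If $\Sigma$ is almost surely countable, every $w$-solution satisfies \eqref{joint} by Remark \ref{auto}. If not, $\Sigma\cap[0,T]$ is uncountable with positive probability for some $T$. Corollary \ref{finite} then gives infinitely many solutions on $[0,T]$ with terminal value $Y_T$. Each becomes a $w$-solution when continued after $T$ by $Y$, $Z$ and the increments of $K$.
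\end{proof}

\subsection{Examples}

Take $m=2$, the obstacles \eqref{classical}, $r>0$ and $\xi=0$.

\medskip\noindent\emph{Free loops with uniqueness.} Let $g_{12}(t)=g_{21}(t)=|\sin t|$. The loop is free infinitely often, but $\Sigma$ is countable. So \eqref{rbsde} has a unique solution for every generator satisfying [H1].

\medskip\noindent\emph{A Lebesgue null set of free loops without uniqueness.} Let $d=1$, $f=0$ and $g_{12}(t)=g_{21}(t)=|B_t|$. Let $L$ be the local time of $B$ at $0$. By the It\^o--Tanaka formula, every $\lambda\geq0$ gives a solution
\[
Y^1_t=Y^2_t=\lambda e^{-\sqrt{2r}|B_t|},\qquad dK^1_t=dK^2_t=\lambda\sqrt{2r}\,e^{-rt}dL_t.
\]
Condition \eqref{joint} with $J=\{1,2\}$ selects $\lambda=0$.

\medskip\noindent\emph{No free loop and no solution.} Let $g_{12}(t)=1+2\sin(e^{rt})$ and $g_{21}(t)=1-2\sin(e^{rt})$. These costs are smooth and bounded, and their sum is $2$. Define $t_k$ by $e^{rt_k}=\pi/2+k\pi$. Under [H3] we would have
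\[
(-1)^k(H^1_{t_k}-H^2_{t_k})\leq-(\pi/2+k\pi)^{-1},\qquad k\geq0.
\]
The function $t\mapsto\E[H^1_t-H^2_t]$ would then have infinite variation, which contradicts the integrability of $\mathrm{Var}_\infty(V^i)$. So \eqref{rbsde} has no solution for any generator satisfying [H1].

\end{document}
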